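\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\uN}{\underline{N}}
\allowdisplaybreaks[1]

\title{A sharp existence threshold for consumption and life insurance under shortfall aversion in complete markets with a bounded Sharpe ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
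This paper determines how far the threshold solution of the consumption and life insurance problem of Li, Yu and Zhang extends beyond a constant Sharpe ratio. As in their model, the agent is shortfall averse with exponent $\gamma_1\in(0,1)$, obeys a drawdown constraint, buys fair insurance and discounts at the interest rate. We consider all complete Brownian markets whose Sharpe ratio is bounded by a given $\kappa$, under a condition that keeps the value finite, and find an explicit critical exponent $\gamma_c$. If $\gamma_1\le\gamma_c$, each such market has a unique optimal strategy, and it is of threshold type. If $\gamma_1>\gamma_c$, we construct a bull and bear market, with two strictly positive Sharpe ratios and two regime changes, in which no optimal strategy exists on an open interval of initial wealth. The critical exponent depends on neither the drawdown parameter nor the bequest motive.
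\end{abstract}

\section{Introduction}\label{sec:intro}

Life insurance entered the continuous time portfolio and consumption problem of Merton \cite{Merton} through the work of Richard \cite{Richard}, and Pliska and Ye \cite{PliskaYe} later treated an unbounded lifetime. In such models the objective is concave. For a concave objective in a complete market, a random equity premium changes the formulas, but existence of an optimal strategy remains a matter of integrability.

A second line of research lets the past consumption peak restrict or devalue present consumption. Ratcheting and drawdown constraints are studied by Dybvig \cite{Dybvig}, Arun \cite{Arun}, and Jeon and Park \cite{JeonPark}. These problems are still concave, and Riedel \cite{Riedel} and Tanana \cite{Tanana} solve them in much more general markets. Guasoni et al.\ \cite{GHR} introduce shortfall aversion, in which consumption is divided by a power of its peak, and Deng et al.\ \cite{DLPY} treat an additive counterpart. Li, Yu and Zhang \cite{LYZ} combine shortfall aversion with a drawdown constraint and life insurance, for an exponent $\gamma_1\in(0,1)$. They describe consumption by three wealth thresholds and propose bull and bear regimes as a direction for further work. Recently, Kim and Wong \cite{KimWong} show that the myopic rule for raising the peak, which goes back to \cite{GHR}, is not optimal. They obtain the correct rule and an existence theorem for a broad class of utilities from a family of optimal stopping problems. Jeon \cite{Jeon} uses such a family for two adjustable spending standards. All of \cite{GHR,DLPY,LYZ,KimWong,Jeon} assume a constant Sharpe ratio.

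In this paper, we keep the preferences and the insurance market of \cite{LYZ}, and we let the Sharpe ratio be any process that is adapted to the Brownian filtration and bounded by $\kappa$. The objective is not concave, and integrability no longer decides existence. Let $\alpha$ be the shortfall aversion, $r$ the interest rate and $\lambda$ the force of mortality. Let $r_1>1$ and $r_2<0$ solve $\eta^2-\eta=2(r+\lambda)/\kappa^2$, and define
\begin{equation}\label{eq:gc}
\Lambda:=\min_{0<z<1-\alpha}\frac{z^{r_2}-z^{r_1}}{(r_1-r_2)(1-\alpha-z)},
\qquad
\gamma_c:=\frac{(1-\alpha)\Lambda-1}{(1-\alpha)(\Lambda-1)}.
\end{equation}
Under a finiteness condition weaker than Assumption (A1) of \cite{LYZ}, we prove that \emph{an optimal strategy exists in all these markets, for every initial wealth above the subsistence level, if and only if $\gamma_1\le\gamma_c$}. Up to and including $\gamma_c$, the strategy is unique and the three thresholds persist (Theorem \ref{thm:exist}). Above $\gamma_c$, existence fails in a market with two strictly positive Sharpe ratios and two regime changes, which are triggered by time and by the stock price (Theorem \ref{thm:nonexist}). For the preference parameters used in \cite{LYZ}, a bull market Sharpe ratio of $0.7$ is enough.

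Several ingredients are borrowed. Treating the peak as a separate control and decomposing it into stopping times follows \cite{KimWong}; see also \cite{KS84,JeonPark}. The threshold process is assembled as in Bank and El Karoui \cite{BEK}. Their monotonicity hypothesis fails here, and non-convex singular control problems are known to behave differently from convex ones \cite{DFM}. The use of a gamble to remove a non-concavity goes back to Friedman and Savage \cite{FS}.

There are two new steps. The first is an inequality for martingales of bounded volatility which orders the stopping times exactly up to $\gamma_c$ (Lemma \ref{lem:key}). Its proof uses a multiplier that depends on the running minimum, together with normal reflection as in \cite{Peskir} and a convexity comparison as in \cite{EJS}. The second is a tangency construction which shows that $\gamma_c$ cannot be increased.

Section \ref{sec:model} sets up the model, and Section \ref{sec:main} states the results after a heuristic derivation of $\gamma_c$. Section \ref{sec:num} evaluates the critical exponent, Section \ref{sec:concl} concludes, and Section \ref{sec:proofs} contains the proofs.

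\section{Model Setup and Problem Formulation}\label{sec:model}

\subsection{Market Model}

Let $W$ be a Brownian motion and $\mathbb F=(\mathcal F_t)_{t\ge0}$ its augmented natural filtration. The interest rate is $r>0$, and the risky asset follows
\[
dS_t=S_t(r+\sigma\kappa_t)\,dt+S_t\sigma\,dW_t,\qquad \sigma>0.
\]
For a fixed $\kappa>0$, let $\mathcal M(\kappa)$ be the class of markets whose Sharpe ratio $(\kappa_t)$ is progressively measurable with $|\kappa_t|\le\kappa$. Each of these markets is complete. We write
\[
N_t:=\exp\Big(-\int_0^t\kappa_s\,dW_s-\frac12\int_0^t\kappa_s^2\,ds\Big),\qquad \uN_t:=\min_{s\le t}N_s .
\]

The lifetime is independent of $W$ and exponential with rate $\lambda>0$, and we put $\delta:=r+\lambda$. Insurance is fair: an agent with wealth $X_t$ secures the bequest $b_t\ge0$ at the premium rate $\lambda(b_t-X_t)$, which may be negative. With consumption rate $c_t$ and amount $\pi_t$ in the risky asset,
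\[
dX_t=(\delta X_t+\pi_t\sigma\kappa_t-c_t-\lambda b_t)\,dt+\pi_t\sigma\,dW_t,\qquad X_0=x.
\]
The consumption peak is $H_t:=h\vee\sup_{s\le t}c_s$, where $h>0$. Fix $\nu\in(0,1)$. A progressively measurable triple $(c,\pi,b)$ is \emph{admissible} if $c+\pi^2+b$ is a.s.\ locally integrable, $X\ge0$, and $c\ge\nu H$. We denote the admissible set by $\mathcal A(x,h)$ and always take $x>\nu h/\delta$.

For a process $c\ge0$, define its cost by $\cC(c):=\E\int_0^\infty e^{-\delta t}N_tc_t\,dt$. By completeness, a pair $(c,b)$ can be financed with $X\ge0$ if and only if
\begin{equation}\label{eq:budget}
\cC(c)+\lambda\,\cC(b)\le x,
\end{equation}
and the portfolio is unique when equality holds; see \cite[Sections 3.3 and 3.9]{KS98}.

\subsection{Shortfall Aversion Preference and Control Problem}

Let $\alpha,\gamma_1,\gamma_2\in(0,1)$ and $K>0$. The utilities of consumption and bequest are
\[
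U(c,h)=\frac1{\gamma_1}\Big(\frac{c}{h^\alpha}\Big)^{\gamma_1}\quad(\nu h\le c\le h),\qquad V(b)=K\frac{b^{\gamma_2}}{\gamma_2}.
\]
As in \cite{LYZ}, the discount rate equals $r$, so the problem is
\begin{equation}\label{eq:problem}
u(x,h):=\sup_{(c,\pi,b)\in\mathcal A(x,h)}J(c,b),\qquad
J(c,b):=\E\int_0^\infty e^{-\delta t}\big[U(c_t,H_t)+\lambda V(b_t)\big]dt .
\end{equation}
We use the abbreviations
\[
A:=1-\alpha,\qquad q:=A\gamma_1,\qquad \beta:=\frac{q}{1-q},\qquad
m:=\frac{\gamma_1}{1-\gamma_1}=\frac q{A-q},\qquad B:=\frac{1-q}{A-q}=\frac{1+\alpha m}{A}.
\]
The roots $r_1,r_2$ are those in \eqref{eq:gc}, so that $r_1+r_2=1$. The following condition makes $u$ finite in every market of $\mathcal M(\kappa)$.

\medskip
\noindent\textbf{Assumption (A)}\quad $\max\{q,\gamma_2\}<-r_2/r_1$.
\medskip

\noindent It is implied by Assumption (A1) of \cite{LYZ}, which reads $\gamma_2\le q<-r_2/r_1\neq\gamma_1$.

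\section{Main Results}\label{sec:main}

\subsection{The Dual Problem}

Suppose that Assumption (A) holds. A \emph{plan} is a progressively measurable pair $(c_t,H_t)_{t>0}$ such that $H\ge h$ is nondecreasing, $\nu H\le c\le H$, and $\cC(c)<\infty$. Its utility is
\[
\cU(c,H):=\E\int_0^\infty e^{-\delta t}U(c_t,H_t)\,dt .
\]
This is finite by the inequality $H^q\le NH+N^{-\beta}$ and Lemma \ref{lem:int} below. Every admissible control gives a plan. Conversely, the true peak of a plan is at most $H$. Replacing $H$ by the true peak preserves the drawdown constraint and does not lower utility.

For $y>0$, the maximum $\widetilde U(y,h):=\max_{\nu h\le c\le h}[U(c,h)-yc]$ is attained only at
\[
c^\dag(y,h):=h\min\Big\{1,\max\big\{\nu,(yh^{1-q})^{-1/(1-\gamma_1)}\big\}\Big\}.
\]
Differentiation gives $\widetilde U_h(y,h)=h^{q-1}\psi(yh^{1-q})$, where
\begin{equation}\label{eq:psi}
\psi(z):=\begin{cases}
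A-z,& 0<z\le1,\\
-\alpha z^{-m},& 1\le z\le\nu^{\gamma_1-1},\\
A\nu^{\gamma_1}-\nu z,& z\ge\nu^{\gamma_1-1}.
\end{cases}
\end{equation}
The function $\psi$ is Lipschitz, has the sign of $A-z$, and satisfies $\psi(z)\ge A-z$.

Let $b^y_t:=(yN_t/K)^{-1/(1-\gamma_2)}$, and define
\[
\cJ_y(H):=\E\int_0^\infty e^{-\delta t}\widetilde U(yN_t,H_t)\,dt,\qquad
\tilde v(y):=\lambda\,\E\int_0^\infty e^{-\delta t}\big[V(b^y_t)-yN_tb^y_t\big]dt .
\]
By \eqref{eq:budget}, every admissible control satisfies
\begin{equation}\label{eq:weak}
J(c,b)\le\cJ_y(H)+\tilde v(y)+xy .
\end{equation}
Equality holds if and only if \eqref{eq:budget} binds and $c=c^\dag(yN,H)$, $b=b^y$ hold $dt\otimes d\Prob$-a.e.

For stopping times $\theta\le\tau$ with values in $[0,\infty]$, put
\[
G_{\theta,\tau}(z):=\E\int_\theta^\tau\delta e^{-\delta t}\psi(zN_t)\,dt .
\]
These functions are Lipschitz in $z$, uniformly in $\theta$ and $\tau$. We say that a plan \emph{adopts the level $z$} at the time $\tau_z:=\inf\{t>0:yH_t^{1-q}>z\}$. Write $\widetilde U(yN_t,H_t)-\widetilde U(yN_t,h)$ as the integral of $\widetilde U_h(yN_t,k)$ over $k\in[h,H_t]$, and substitute $z=yk^{1-q}$. This gives
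\begin{equation}\label{eq:levels}
\cJ_y(H)=\cJ_y(h)+\frac{y^{-\beta}}{\delta(1-q)}\int_{yh^{1-q}}^\infty z^{\beta-1}G_{\tau_z,\infty}(z)\,dz .
\end{equation}
Fubini's theorem applies because $\int_h^{H_t}|\widetilde U_h(yN_t,k)|\,dk$ is at most a constant times $H_t^q+N_tH_t$. We call a stopping time $\tau$ \emph{$z$-optimal} if it maximizes $G_{\tau,\infty}(z)$, or equivalently minimizes $G_{0,\tau}(z)$.

\subsection{Some Heuristic Results}

This subsection explains where $\gamma_c$ comes from and is not used in the proofs.

Formula \eqref{eq:levels} can be maximized level by level only if the $z$-optimal times increase with $z$. This would be automatic for a decreasing $\psi$. However, $\psi$ increases on its middle branch. When consumption lies strictly between the floor and the peak, each further increase of the peak does less harm than the one before.

The worst market should therefore carry $zN_t$ to the point $1$, where this effect is strongest, and hold it there. So let the Sharpe ratio be $\kappa$ until a given level has $zN_t=1$, and zero afterwards. In the first regime, this level is best adopted when $zN_t$ falls to the minimizer $z_c$ in \eqref{eq:gc}. For a slightly higher level, the gain from adopting at the same moment has the sign of $B-\Lambda$; see \eqref{eq:slope}. Thus higher levels prefer to go first when $B>\Lambda$, which is the same as $\gamma_1>\gamma_c$. The next subsection shows that no market in $\mathcal M(\kappa)$ is worse, and that such a reversal can destroy existence.

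\subsection{Optimal Controls and the Critical Exponent}

\begin{theorem}[Existence]\label{thm:exist}
Suppose that Assumption (A) holds and $\gamma_1\le\gamma_c$. For every market in $\mathcal M(\kappa)$ there is a nondecreasing, left-continuous adapted process $(\widehat Z_t)_{t>0}$, which does not depend on $x,h,K,\gamma_2$ and satisfies
\begin{equation}\label{eq:bounds}
-\frac{r_2}{r_1}\,\frac{A}{\uN_t}\le\widehat Z_t\le\frac A{\uN_t},
\end{equation}
with the following property. For all $h>0$ and $x>\nu h/\delta$, problem \eqref{eq:problem} has an optimal control, unique up to $dt\otimes d\Prob$-null sets. Its peak, consumption and bequest are
\begin{equation}\label{eq:opt}
H^y_t:=h\vee(\widehat Z_t/y)^{1/(1-q)},\qquad c^y_t:=c^\dag(yN_t,H^y_t),\qquad b^y_t,
\end{equation}
where $y$ is the unique solution of $\mathsf x(y):=\cC(c^y)+\lambda\,\cC(b^y)=x$. All three processes are nondecreasing in $x$.
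\end{theorem}
\begin{proof}
See Section \ref{sec:pf1}.
\end{proof}

The threshold structure of \cite{LYZ} is a consequence.

\begin{corollary}
In the setting of Theorem \ref{thm:exist}, define
\[
x_{\rm low}:=\mathsf x(\nu^{\gamma_1-1}h^{q-1}),\qquad x_{\rm aggr}:=\mathsf x(h^{q-1}),\qquad x_{\rm lavs}:=\mathsf x(\widehat Z_{0+}h^{q-1}).
\]
Then $\nu h/\delta<x_{\rm low}<x_{\rm aggr}<x_{\rm lavs}<\infty$. The initial consumption $c^y_{0+}$ equals $\nu h$ for $x\le x_{\rm low}$, lies in $(\nu h,h)$ for $x_{\rm low}<x<x_{\rm aggr}$, equals $h$ for $x_{\rm aggr}\le x\le x_{\rm lavs}$, and exceeds $h$ for $x>x_{\rm lavs}$.
\end{corollary}
\begin{proof}
By Blumenthal's law and \eqref{eq:bounds}, $\widehat Z_{0+}$ is a constant in $(0,1)$. The proof of Theorem \ref{thm:exist} shows that $\mathsf x$ decreases strictly from $\infty$ to $\nu h/\delta$. The claims now follow from \eqref{eq:opt} and the formula for $c^\dag$.
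\end{proof}

The next theorem shows that the range of $\gamma_1$ in Theorem \ref{thm:exist} cannot be enlarged.

\begin{theorem}[Non-existence]\label{thm:nonexist}
Suppose that Assumption (A) holds and $\gamma_1>\gamma_c$. For every sufficiently small $\eps\in(0,\kappa)$ there are stopping times $0<T_1<T_2<\infty$ such that the market
\begin{equation}\label{eq:market}
\kappa_t=\begin{cases}\kappa,&T_1\le t<T_2,\\ \eps,&\text{otherwise},\end{cases}
\end{equation}
has the following property. For every $h>0$ there are $x_+>x_->\nu h/\delta$ such that $u(\cdot,h)$ is finite and affine on $(x_-,x_+)$, and problem \eqref{eq:problem} has no optimal control for any $x\in(x_-,x_+)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf2}.
\end{proof}

An agent with wealth in $(x_-,x_+)$ approaches the value by making a fair bet over a very short period. If she wins, she keeps her peak unchanged until $T_2$. If she loses, she raises it at once by an amount bounded away from zero. Any delay in settling the bet is costly, so the supremum is not attained.

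\begin{proposition}\label{prop:gc}
The critical exponent satisfies $-r_2/r_1<\gamma_c<1$ and is strictly decreasing in $\kappa$. For every $\gamma_1\in(0,1)$ there are $\alpha,\kappa,\gamma_2$ which satisfy Assumption (A1) of \cite{LYZ} and for which $\gamma_1>\gamma_c$.
\end{proposition}
\begin{proof}
See Section \ref{sec:pf0}.
\end{proof}

\begin{remark}
Merton's problem with exponent $\gamma_1$, Sharpe ratio $\kappa$, and interest and discount rates $\delta$ has a finite value exactly when $\gamma_1<-r_2/r_1$. Theorem \ref{thm:exist} covers this whole range. Non-existence can occur only in the further range that shortfall aversion makes well posed.
\end{remark}

\begin{remark}
The upper bound in \eqref{eq:bounds} is the rule for raising the peak stated in \cite[Theorem 3.1]{LYZ}. It is a myopic rule of the kind shown to be suboptimal in \cite{KimWong}. What we extend is the threshold structure of \cite{LYZ}, with this boundary replaced by $\widehat Z$. Our proofs do not use the verification theorem of \cite{LYZ}.
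\end{remark}

\section{Numerical Illustrations}\label{sec:num}

We take the parameters of \cite[Section 4]{LYZ}: $r=0.05$, $\lambda=0.03$, $\alpha=0.7$, $\gamma_1=0.5$ and $\gamma_2=0.1$. The values of $\nu$ and $K$ play no role. The one-dimensional minimization in \eqref{eq:gc} gives the following rounded values.
\[
\begin{array}{c|cccc}
\kappa&0.2&0.4&0.6&0.7\\ \hline
-r_2/r_1&0.610&0.382&0.250&0.206\\
z_c&0.183&0.117&0.079&0.066\\
\gamma_c&0.918&0.713&0.554&0.493
\end{array}
\]
Since $q=0.15$, Assumption (A1) of \cite{LYZ} holds in all four columns. This agent has a unique optimal strategy in every market of $\mathcal M(0.6)$, however the Sharpe ratio depends on past returns. In $\mathcal M(0.7)$ there is a market where she has none on an interval of wealth. For the value $\kappa=0.2$ used in \cite{LYZ}, existence throughout $\mathcal M(\kappa)$ holds up to $\gamma_1\approx0.918$, whereas Assumption (A) continues to hold for all $\gamma_1<1$.

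\section{Conclusion}\label{sec:concl}

For complete Brownian markets with a bounded Sharpe ratio, and under Assumption (A), we have found the exact range of exponents in which the shortfall averse consumption and life insurance problem always has a solution. Within this range one threshold process describes the optimal controls. Beyond it, two regime changes suffice to destroy existence.

The regimes in our example can be hedged with the stock. We do not know the critical exponent when regime risk cannot be hedged, because the volatility of the dual process is then no longer bounded by $\kappa$. It would also be useful to know how $\gamma_c$ changes when insurance carries a loading.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results and proof of Proposition \ref{prop:gc}}\label{sec:pf0}

For $z>0$, let
\[
\varphi(z):=\frac{z^{r_2}-z^{r_1}}{r_1-r_2},\qquad \chi(z):=\varphi(z)+(A-z)\varphi'(z).
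\]
Then
\begin{equation}\label{eq:phi}
\tfrac12\kappa^2z^2\varphi''=\delta\varphi,\qquad \varphi(1)=0,\qquad\varphi'(1)=-1,\qquad -z\varphi(1/z)=\varphi(z).
\end{equation}
So $\varphi$ is strictly convex on $(0,1)$, where $\varphi(z)>1-z$, and concave on $(1,\infty)$. Since $\chi'=(A-z)\varphi''$, the function $\chi$ increases strictly on $(0,A)$ from $-\infty$ to $\varphi(A)>0$. Its zero $z_c$ is the unique minimizer in \eqref{eq:gc}, and
\begin{equation}\label{eq:zc}
\varphi(z_c)=\Lambda(A-z_c),\qquad\varphi'(z_c)=-\Lambda .
\end{equation}
From $\varphi(z_c)>1-z_c>(A-z_c)/A$ we get $A\Lambda>1$, and hence $0<\gamma_c<1$. Direct calculation shows that
\begin{equation}\label{eq:equiv}
\gamma_1\le\gamma_c\iff B\le\Lambda,
\qquad\text{and}\qquad
B(A-z)-(1-z)=\frac{\alpha(q-z)}{A-q}\quad\text{for all }z .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:gc}]
Take $\gamma_1=\gamma_c$, so that $B=\Lambda$. At $z=z_c$, the left side of the identity in \eqref{eq:equiv} is $\varphi(z_c)-(1-z_c)>0$. Hence $A\gamma_c>z_c$. Moreover $z_c/(A-z_c)=-z_c\varphi'(z_c)/\varphi(z_c)>-r_2$, which gives $z_c>-Ar_2/r_1$. This proves the lower bound.

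With $k=(r_1-r_2)/2$ we have $\varphi(z)=\sqrt z\,\sinh(k\log(1/z))/k$. For $z<1$ this is strictly increasing in $k$, and $k$ decreases with $\kappa$. Therefore $\Lambda$ and $\gamma_c$ are strictly decreasing in $\kappa$.

Finally, let $\kappa\to\infty$, so that $r_2\uparrow0$, and choose $A=-r_2/r_1$ and $\gamma_2=q$. Testing \eqref{eq:gc} at $z=r_2^2$ gives
\[
1<A\Lambda\le\frac{|r_2|^{2r_2}}{1+r_1r_2}\longrightarrow1 .
\]
Thus $\gamma_c=(A\Lambda-1)/(A\Lambda-A)\to0$. For large $\kappa$ we obtain $\gamma_2=q<-r_2/r_1<\gamma_c<\gamma_1$.
\end{proof}

\begin{lemma}\label{lem:int}
In every market of $\mathcal M(\kappa)$, and for $0<k<-r_2$,
\[
\E\int_0^\infty e^{-\delta t}N_t^{-k}\,dt\le\E\int_0^\infty e^{-\delta t}N_t\,\uN_t^{-1-k}\,dt<\infty .
\]
Under Assumption (A) this applies to $k=\beta$ and to $k=\gamma_2/(1-\gamma_2)$.
\end{lemma}
\begin{proof}
Let $\theta_u$ be the first time $N$ hits $u\in(0,1)$. Since $e^{-\delta t}N_t^{r_2}$ is a supermartingale, $\E e^{-\delta\theta_u}\le u^{-r_2}$. Since $N$ is a martingale,
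\[
\E\int_0^\infty\delta e^{-\delta t}N_t\one_{\{\theta_u\le t\}}\,dt=u\,\E e^{-\delta\theta_u}\le u^{1-r_2}.
\]
It remains to use $\uN_t^{-1-k}=1+(1+k)\int_0^1u^{-2-k}\one_{\{\theta_u\le t\}}\,du$.
\end{proof}

\begin{lemma}\label{lem:stop}
Consider a market in $\mathcal M(\kappa)$, a stopping time $\theta$ and $z>0$. Put $z^\flat:=-Ar_2/r_1$.
\begin{itemize}
\item[(i)] If $G_{\theta,\tau}(z)\ge0$ for all $\tau\ge\theta$, then $zN_\theta\le A$ a.s.\ on $\{\theta<\infty\}$.
\item[(ii)] If $zN_\theta\le z^\flat$ a.s.\ on $\{\theta<\infty\}$, then $G_{\theta,\tau}(z)\ge0$ for all $\tau\ge\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $Z=zN$. For (i), take $\tau=\inf\{t\ge\theta:Z_t\le A\}$.

For (ii), let $f(\zeta)=A-\zeta$ for $\zeta\le z^\flat$, and $f(\zeta)=(A-z^\flat)(\zeta/z^\flat)^{r_2}$ otherwise. This function is positive, convex and $C^1$, it dominates $A-\zeta$, and $\frac12\kappa^2\zeta^2f''\le\delta f$ for $\zeta\ne z^\flat$. Hence $e^{-\delta t}f(Z_t)$ is a supermartingale. Using $\psi(\zeta)\ge A-\zeta$, and setting discounted terms to zero at time $\infty$, we get
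\[
G_{\theta,\tau}(z)\ge\E\big[e^{-\delta\theta}(A-Z_\theta)-e^{-\delta\tau}(A-Z_\tau)\big]
\ge\E\big[e^{-\delta\theta}f(Z_\theta)-e^{-\delta\tau}f(Z_\tau)\big]\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}\label{sec:pf1}

Throughout this subsection $\gamma_1\le\gamma_c$, and the market belongs to $\mathcal M(\kappa)$. Call $z>0$ \emph{regular} if $zN_t$ avoids the two kinks of $\psi$ for $dt\otimes d\Prob$-a.e.\ $(t,\omega)$. All but countably many $z$ are regular. At a regular $z$, dominated convergence gives
\begin{equation}\label{eq:Gprime}
zG'_{\theta,\tau}(z)=\E\int_\theta^\tau\delta e^{-\delta t}Z_t\psi'(Z_t)\,dt,\qquad Z:=zN .
\end{equation}

\begin{lemma}\label{lem:key}
Fix a stopping time $\theta$, and let $g(z):=-\inf_{\tau\ge\theta}G_{\theta,\tau}(z)\ge0$. For every regular $z$ and every stopping time $\tau\ge\theta$,
\[
zG'_{\theta,\tau}(z)\le m\,g(z).
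\]
If $g(z)=0$ and $\Prob(\tau>\theta)>0$, the inequality is strict.
\end{lemma}
\begin{proof}
\emph{Step 1: a multiplier.} For $0<i\le q$ and $t\ge\theta$, define
\[
\ell(i):=\frac{i}{A-i}\in(0,m],\qquad F(\zeta,i):=\zeta\psi'(\zeta)+\ell(i)\psi(\zeta),\qquad I_t:=q\wedge\min_{\theta\le s\le t}Z_s .
\]
The process $\ell(I_t)$ is continuous and nonincreasing. With $\theta_u:=\inf\{t\ge\theta:\ell(I_t)\le u\}$, Fubini's theorem gives
\begin{equation}\label{eq:mult}
\E\int_\theta^\tau\delta e^{-\delta t}\ell(I_t)\psi(Z_t)\,dt=\int_0^mG_{\theta,\tau\wedge\theta_u}(z)\,du\ge-m\,g(z).
\end{equation}
In view of \eqref{eq:Gprime}, the first claim will follow from
\begin{equation}\label{eq:F}
\E\int_\theta^\tau\delta e^{-\delta t}F(Z_t,I_t)\,dt\le0 .
\end{equation}
By \eqref{eq:psi},
\begin{equation}\label{eq:Fform}
F(\zeta,i)=\frac{A(i-\zeta)}{A-i}\quad(\zeta<1),\qquad
F(\zeta,i)=\alpha\big(m-\ell(i)\big)\zeta^{-m}\quad(1<\zeta<\nu^{\gamma_1-1}),
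\end{equation}
and $F(\zeta,i)<0$ for $\zeta>\nu^{\gamma_1-1}$.

\emph{Step 2: a test function.} For $0<i\le q$ and $\zeta\ge i$, let
\[
\Theta(\zeta,i):=\frac A{A-i}\big[i-\zeta-i\varphi(\zeta/i)\big].
\]
By \eqref{eq:phi}, $\Theta$ is convex in $\zeta$, and $\Theta=\Theta_\zeta=\Theta_i=0$ on the diagonal $\zeta=i$. In particular $\Theta\ge0$. Also,
\begin{equation}\label{eq:ode}
\tfrac12\kappa^2\zeta^2\Theta_{\zeta\zeta}-\delta\Theta+\delta F=0\qquad\text{for }i\le\zeta<1 .
\end{equation}
The last identity in \eqref{eq:phi} gives $\Theta(1,i)=\frac A{A-i}[\varphi(i)-(1-i)]>0$. We now use the hypothesis $\gamma_1\le\gamma_c$. It yields $\varphi(i)\ge\Lambda(A-i)\ge B(A-i)$, so by \eqref{eq:equiv},
\[
\Theta(1,i)\ge\frac{A}{A-i}\cdot\frac{\alpha(q-i)}{A-q}=\alpha\big(m-\ell(i)\big).
\]
Comparing with \eqref{eq:Fform}, we conclude that
\begin{equation}\label{eq:dom}
F(\zeta,i)<\Theta(1,i)\qquad\text{for all }\zeta\ge i\text{ other than the kinks of }\psi.
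\end{equation}

\emph{Step 3: proof of \eqref{eq:F}.} Define
\[
\eta_0:=\inf\{t\ge\theta:Z_t\le q\},\qquad
\eta'_j:=\inf\{t\ge\eta_j:Z_t\ge1\},\qquad
\eta_{j+1}:=\inf\{t\ge\eta'_j:Z_t\le I_{\eta'_j}\}.
\]
By path continuity $\eta_j\to\infty$, and $Z_{\eta_j}=I_{\eta_j}$ when $\eta_j<\infty$. On $[\theta,\eta_0)$ we have $I=q$ and $\ell(I)=m$, so $F(Z,I)\le0$ there.

Consider $t\in[\eta_j,\eta'_j]$. The process $I$ moves only on the diagonal, where $\Theta_i=0$. By It\^o's formula and \eqref{eq:ode}, the process
\[
e^{-\delta t}\Theta(Z_t,I_t)+\int_{\eta_j}^t\delta e^{-\delta s}F(Z_s,I_s)\,ds
\]
starts at zero and has drift $\frac12e^{-\delta t}(\kappa_t^2-\kappa^2)Z_t^2\Theta_{\zeta\zeta}\le0$. It is bounded below by $-A/(A-q)$. Localization, Fatou's lemma and $\Theta\ge0$ give
\[
\E\bigg[\int_{\eta_j\wedge\tau}^{\eta'_j\wedge\tau}\delta e^{-\delta t}F(Z_t,I_t)\,dt+e^{-\delta\eta'_j}\Theta(1,I_{\eta'_j})\one_{\{\eta'_j<\tau\}}\bigg]\le0 .
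\]
On $[\eta'_j,\eta_{j+1}]$ the process $I$ is constant. Hence \eqref{eq:dom} shows that, a.s.\ on $\{\eta'_j<\tau\}$,
\[
\int_{\eta'_j}^{\eta_{j+1}\wedge\tau}\delta e^{-\delta t}F(Z_t,I_t)\,dt<e^{-\delta\eta'_j}\Theta(1,I_{\eta'_j}).
\]
So the interval $[\eta_j\wedge\tau,\eta_{j+1}\wedge\tau]$ makes a nonpositive contribution to \eqref{eq:F}, and a negative one if $\Prob(\eta'_j<\tau)>0$. Since $|F(\zeta,i)|$ is at most a constant times $1+\zeta$, we may sum over $j$. This proves \eqref{eq:F}.

\emph{Step 4: strictness.} Suppose that $g(z)=0$, $\Prob(\tau>\theta)>0$ and $G'_{\theta,\tau}(z)=0$. By \eqref{eq:mult}, equality holds in \eqref{eq:F}, so every contribution in Step 3 vanishes. Lemma \ref{lem:stop}(i) gives $Z_\theta\le A<1$. As $F(\zeta,q)<0$ for $q<\zeta<1$, we must have $\eta_0=\theta$ a.s.\ on $\{\tau>\theta\}$. We must also have $\eta'_0\ge\tau$ a.s. Thus $Z<1$ and $\psi'(Z)=-1$ on $[\theta,\tau)$. By \eqref{eq:Gprime}, $G'_{\theta,\tau}(z)<0$, which is a contradiction.
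\end{proof}

\begin{lemma}\label{lem:order}
If $z<z'$, $\tau$ is $z$-optimal and $\tau'$ is $z'$-optimal, then $\tau\le\tau'$ a.s.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:key} with $\theta=\tau'$. Optimality of $\tau'$ gives $g(z')=0$. Integrating the inequality of that lemma and taking the supremum over stopping times, we obtain
\[
g(u)\le m\int_u^{z'}g(w)\,\frac{dw}{w},\qquad 0<u\le z'.
\]
By Gronwall's inequality, $g=0$ on $(0,z']$. If $\Prob(\tau>\theta)>0$, the strict part of Lemma \ref{lem:key} now gives
\[
G_{0,\tau}(z)-G_{0,\tau\wedge\theta}(z)=G_{\theta,\theta\vee\tau}(z)>G_{\theta,\theta\vee\tau}(z')\ge0 .
\]
This contradicts the optimality of $\tau$.
\end{proof}

\begin{lemma}\label{lem:Z}
There is a nondecreasing, left-continuous adapted process $\widehat Z$ satisfying \eqref{eq:bounds} such that $\hat\tau_z:=\inf\{t>0:\widehat Z_t>z\}$ is $z$-optimal for every $z>0$. For all but countably many $z$, it is the only $z$-optimal time.
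\end{lemma}
\begin{proof}
A nonnegative adapted reward process that is continuous on $[0,\infty]$ and has an integrable supremum admits an optimal stopping time \cite[Appendix D]{KS98}. Apply this to $A-\int_0^t\delta e^{-\delta s}\psi(zN_s)\,ds$ to obtain a $z$-optimal time $\tau^*_z$ for every rational $z>0$. These times are ordered by Lemma \ref{lem:order}. Set
\[
\widehat Z_t:=\sup\{z\in\mathbb Q\cap(0,\infty):\tau_z^*<t\},\qquad\sup\emptyset:=0.
\]
Then $\hat\tau_z$ is the decreasing limit of $\tau^*_{z'}$ as rational $z'\downarrow z$. It is $z$-optimal by dominated convergence and the uniform Lipschitz property of $G$. By Lemma \ref{lem:order}, every $z$-optimal time lies between $\sup_{u<z}\hat\tau_u$ and $\hat\tau_z$. These agree a.s.\ at each continuity point of the monotone function $z\mapsto\E e^{-\delta\hat\tau_z}$.

If $\tau_z^*<t$, Lemma \ref{lem:stop}(i) gives $z\uN_t\le A$. This is the upper bound in \eqref{eq:bounds}. For the lower bound, take rationals $z<z'$ and let $\theta=\inf\{t:z'N_t\le z^\flat\}$. By Lemma \ref{lem:stop}(ii), $\tau^*_{z'}\wedge\theta$ is $z'$-optimal, so $\tau^*_z\le\theta$. Therefore $z'\uN_t<z^\flat$ implies $\widehat Z_t\ge z$.
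\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
By \eqref{eq:bounds} and Lemma \ref{lem:int}, $(c^y,H^y)$ is a plan and $\cC(b^y)<\infty$. The processes in \eqref{eq:opt} are continuous and nonincreasing in $y$. For $c^y_t$ this holds because it is a multiple of $y^{-1/(1-q)}$ while $H_t^y>h$, and equals $c^\dag(yN_t,h)$ otherwise. The cost of $b^y$ decreases strictly from $\infty$ to $0$, and $c^y\to\nu h$ as $y\to\infty$. By dominated convergence, $\mathsf x$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $(\nu h/\delta,\infty)$. This gives the unique $y$ and the monotonicity in $x$.

By Lemma \ref{lem:Z}, $H^y$ maximizes the integrand in \eqref{eq:levels} at every level, so it maximizes $\cJ_y$. The pair $(c^y,b^y)$ can be financed from $x$, and its utility is at least $\cJ_y(H^y)+\tilde v(y)+xy$. By \eqref{eq:weak} it is optimal.

Any optimal control must give equality in \eqref{eq:weak}, and its peak $H$ must maximize $\cJ_y$. By \eqref{eq:levels} and Lemma \ref{lem:Z}, it adopts almost every level $z>yh^{1-q}$ at $\hat\tau_z$. Hence $H=H^y$, $c=c^y$ and $b=b^y$ a.e. The budget binds, so the portfolio is unique as well.
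\end{proof}

\subsection{Proof of Theorem \ref{thm:nonexist}}\label{sec:pf2}

Now assume $\gamma_1>\gamma_c$, that is, $B>\Lambda$. We first describe a family of markets and fix its constants. We then select one member, in which raising the peak ties with keeping it at time $0$ and is strictly worse at all later times before $T_2$.

The family depends on constants $0<L<n_1<n_2<1$ and on a starting point $(s,\xi)\in[0,\infty)\times[n_1,n_2]$. Put $\xi_t:=\xi N_t$, and use \eqref{eq:market} with
\[
T_1:=s\wedge\inf\{t\ge0:\xi_t\notin(n_1,n_2)\},\qquad T_2:=\inf\{t\ge T_1:\xi_t\notin(L,1)\}.
\]
This defines the market one regime at a time. Up to $T_1$ we have $\xi_t=\xi N^\eps_t$, where $N_t^\eps:=\exp(-\eps W_t-\eps^2t/2)$.

We attach one function to each regime, starting from the last. For $\eps\ge0$, let
\[
w_\eps(z):=\inf_\tau\E\int_0^\tau\delta e^{-\delta t}\psi(zN^\eps_t)\,dt\le0 .
\]
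Then $w_0=\psi\wedge0$, and $w_\eps\to w_0$ locally uniformly because $\psi$ is Lipschitz. For the bull regime, let $\xi\in[L,1]$, let $T$ be the exit time of $\xi N^\kappa$ from $(L,1)$, and put
\[
R_\eps(\xi,z):=\E\Big[\int_0^T\delta e^{-\delta t}\psi(z\xi N_t^\kappa)\,dt+e^{-\delta T}w_\eps(z\xi N_T^\kappa)\Big].
\]
For the first regime and a stopping time $\tau$, put
\begin{equation}\label{eq:Pi}
\Pi_{s,\xi}(\tau,z):=\E\Big[\int_{\tau\wedge T_1}^{T_1}\delta e^{-\delta t}\psi(z\xi_t)\,dt+\one_{\{\tau<\infty\}}e^{-\delta T_1}R_\eps(\xi_{T_1},z)\Big].
\end{equation}
As \eqref{eq:compare} will show, $R_\eps$ and $\Pi$ measure the gain from adopting a level early instead of at the best time after $T_2$.

\begin{lemma}\label{lem:const}
There are constants $1<z_0<z_1$, $0<L<n_1<n<n_2<A/z_1$, $a>0$ and $\bar s>0$ such that, for all sufficiently small $\eps>0$:
\begin{itemize}
\item[(a)] $R_\eps(\xi,z)<0$ for all $\xi\in(L,1)$ and $z\ge1$;
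\item[(b)] for $\xi\in[n_1,n_2]$, both $e^{az}\psi(z\xi)$ and $e^{az}R_\eps(\xi,z)$ are nondecreasing in $z\in[z_0,z_1]$;
\item[(c)] $\Pi_{s,\xi}(0,z_0)<0$ for all $(s,\xi)\in[0,\bar s]\times[n_1,n_2]$;
\item[(d)] $\int_{z_0}^{z_1}z^{\beta-1}\Pi_{\bar s,n}(0,z)\,dz>0$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: a formula for $R_\eps$.} Define
\[
\Gamma(\xi,z):=\psi(z)+\int_\xi^1\psi(zu)\varphi''(u)\,du,\qquad 0<\xi\le1,\ z\ge1 .
\]
The function $R=R_\eps(\cdot,z)$ solves $\frac12\kappa^2\xi^2R''-\delta R+\delta\psi(z\xi)=0$, with $R(L)=w_\eps(zL)$ and $R(1)=w_\eps(z)$. By \eqref{eq:phi}, the Wronskian $R'\varphi-R\varphi'$ has derivative $-\psi(z\xi)\varphi''(\xi)$ and equals $w_\eps(z)$ at $\xi=1$. Hence, for $\xi<1$,
\begin{equation}\label{eq:R}
\frac{R_\eps(\xi,z)}{\varphi(\xi)}=\frac{w_\eps(zL)}{\varphi(L)}+\int_L^\xi\frac{\Gamma(u,z)+w_\eps(z)-\psi(z)}{\varphi(u)^2}\,du .
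\end{equation}

\emph{Step 2: the choice of $L$ and $n$.} Since $\chi'(u)=(A-u)\varphi''(u)$ and $\chi(1)=\alpha$, we have $\Gamma(\xi,1)=-\chi(\xi)$. In particular $\Gamma(z_c,1)=0$. By \eqref{eq:zc}, the right derivative in $z$ at this point is
\begin{equation}\label{eq:slope}
\partial_z^+\Gamma(z_c,1)=\alpha m-\int_{z_c}^1u\varphi''(u)\,du=\alpha m+1+z_c\varphi'(z_c)-\varphi(z_c)=A(B-\Lambda)>0 .
\end{equation}
If $z\xi\ge A$, then $\Gamma(\xi,z)\le\psi(z)<0$. So the set $\{(\xi,z)\in[z_c,1]\times[1,\infty):\Gamma(\xi,z)\ge0\}$ is compact. Let $(L_0,\bar z)$ be a point of this set with the largest first coordinate. Then $L_0>z_c$ by \eqref{eq:slope}, and
\begin{equation}\label{eq:L0}
\bar zL_0<A,\qquad\Gamma(L_0,\bar z)=0>\Gamma(L_0,1),\qquad\Gamma<0\ \text{ on }(L_0,1]\times[1,\infty).
\end{equation}
In particular $\bar z>1$. For $n\in(L_0,A/\bar z)$ take $L=(L_0+n)/2$, and set
\[
\varrho(z):=\frac{-R_0(n,z)}{A-zn},\qquad1\le z\le\bar z .
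\]
On this interval $w_0(zL)=0$ and $w_0(z)=\psi(z)$. By \eqref{eq:R}, $\varrho>0$, and $R_0(n,z)/(n-L)\to\Gamma(L_0,z)/\varphi(L_0)$ as $n\downarrow L_0$. In view of \eqref{eq:L0}, we can fix $n$ so that $\varrho(\bar z)<\varrho(1)$.

\emph{Step 3: the remaining constants.} By \eqref{eq:R}, $\partial_zR_0(\xi,z)$ exists and is jointly continuous for $z\in(1,\bar z)$, $z\neq\nu^{\gamma_1-1}$. So there is such a point $z_0$ with $\varrho'(z_0)<0$. This means that we can choose $a$ with
\[
\frac{n}{A-z_0n}<a<\frac{\partial_zR_0(n,z_0)}{-R_0(n,z_0)}.
\]
Choose $z_1\in(z_0,\bar z)$ so close to $z_0$ that $[z_0,z_1]$ contains no kink of $\psi$ and, for $\xi=n$,
\begin{equation}\label{eq:strict}
\partial_z\big(e^{az}\psi(z\xi)\big)>0,\qquad\partial_z\big(e^{az}R_0(\xi,z)\big)>0,\qquad z\in[z_0,z_1].
\end{equation}
Then $\varrho$ is strictly decreasing on $[z_0,z_1]$. Choose $\bar s$ with $e^{\delta\bar s}-1$ smaller than $\varrho(z_0)$, but so close to it that
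\begin{equation}\label{eq:gain}
\int_{z_0}^{z_1}z^{\beta-1}(A-zn)\big(e^{\delta\bar s}-1-\varrho(z)\big)\,dz>0 .
\end{equation}
Finally, choose $n_1\in(L,n)$ and $n_2\in(n,A/z_1)$ so close to $n$ that \eqref{eq:strict} holds for all $\xi\in[n_1,n_2]$, and
\begin{equation}\label{eq:loss}
(e^{\delta\bar s}-1)\max_{[n_1,n_2]}\psi(z_0\,\cdot)+\max_{[n_1,n_2]}R_0(\cdot,z_0)<0 .
\end{equation}

\emph{Step 4: small positive $\eps$.} For $z\ge A/L$, claim (a) is immediate from the definition of $R_\eps$. For $1\le z\le A/L$, it follows from \eqref{eq:R}, since $\Gamma$ has a negative maximum on $[L,1]\times[1,A/L]$ and $w_\eps\to\psi$ uniformly on $[1,A/L]$.

Inequality \eqref{eq:loss} persists with $R_\eps$ in place of $R_0$. As $T_1\le\bar s$, the random variable in \eqref{eq:Pi} is then negative for $(\tau,z)=(0,z_0)$, which gives (c). For the starting point $(\bar s,n)$, we have $\Prob(T_1=\bar s)\to1$ and $\sup_{t\le T_1}|\xi_t-n|\to0$ in probability. Hence
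\[
\Pi_{\bar s,n}(0,z)\longrightarrow e^{-\delta\bar s}(A-zn)\big(e^{\delta\bar s}-1-\varrho(z)\big)
\]
boundedly on $[z_0,z_1]$, and (d) follows from \eqref{eq:gain}.

For (b), it suffices by \eqref{eq:strict} to show that the Lipschitz constant of $R_\eps(\xi,\cdot)-R_0(\xi,\cdot)$ on $[z_0,z_1]$ tends to zero, uniformly in $\xi$. The constant $z^\flat$ computed with $\eps$ in place of $\kappa$ tends to $A$. So Lemma \ref{lem:stop}(ii) gives $w_\eps(zL)=0$ on $[z_0,z_1]$ for small $\eps$. Therefore $R_\eps-R_0$ equals $w_\eps(z)-\psi(z)$ times a factor in $[0,1]$ that depends only on $\xi$.

For $z\ge1$, the infimum defining $w_\eps(z)$ may be restricted to $\tau\ge\theta^\eps:=\inf\{t:N^\eps_t\le A\}$, because the integrand is negative before $\theta^\eps$. For such $\tau$, the derivative of $\E\int_0^\tau\delta e^{-\delta t}\psi(zN_t^\eps)\,dt-\psi(z)$ is bounded in absolute value by
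\[
\E\int_0^\infty\delta e^{-\delta t}\big|N^\eps_t\psi'(zN^\eps_t)-\psi'(z)\big|\,dt+|\psi'(z)|\,\E e^{-\delta\theta^\eps}.
\]
This tends to zero uniformly on $[z_0,z_1]$, because $\psi'$ is bounded and is continuous near this interval. A common Lipschitz bound passes to the infimum, and (b) follows.
\end{proof}

From now on, fix $\eps$ so small that Lemma \ref{lem:const} applies and that $\gamma_1$ is below the critical exponent of $\mathcal M(\eps)$. The latter is possible by the lower bound in Proposition \ref{prop:gc}. Put $z_2:=A/L>z_1$. For $(s,\xi)\in[0,\bar s]\times[n_1,n_2]$, define
\[
\Delta(s,\xi):=\sup\int_{z_0}^{z_2}z^{\beta-1}\Pi_{s,\xi}(\tau_z,z)\,dz .
\]
The supremum is over families of stopping times $(\tau_z)$ that are nondecreasing and right-continuous in $z$ and have $\tau_z=0$ for $z<z_1$. Thus $\Delta$ is the best gain for an agent who must adopt all levels in $[z_0,z_1)$ at once.

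\begin{lemma}\label{lem:tangent}
There is $(s_*,\xi_*)\in(0,\bar s]\times(n_1,n_2)$ such that $\Delta(s_*,\xi_*)=0$, and $\Delta(s,\xi)<0$ for all $s<s_*$ and $\xi\in[n_1,n_2]$.
\end{lemma}
\begin{proof}
At each fixed $(s,\xi)$, the time $T_1$ is a.s.\ continuous in the starting point, since $N^\eps$ crosses a level immediately after hitting it. The random variable in \eqref{eq:Pi} is therefore bounded and a.s.\ continuous at $(s,\xi)$, uniformly in $\tau$ and in $z\in[z_0,z_2]$. Hence $\Delta$ is continuous.

If $s=0$ or $\xi\in\{n_1,n_2\}$, then $T_1=0$, and $\Delta<0$ by (a). By (d), $\Delta(\bar s,n)>0$. Let $s_*$ be the smallest $s$ with $\max_\xi\Delta(s,\xi)\ge0$, and let $\xi_*$ attain this maximum.
\end{proof}

We use the market with starting point $(s_*,\xi_*)$ and write $\Pi=\Pi_{s_*,\xi_*}$. In this market $0<T_1<T_2<\infty$ a.s., and the market does not depend on $h$. Given $h>0$, define $y$ and $h_1>h$ by
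\[
yh^{1-q}=\xi_*z_0,\qquad yh_1^{1-q}=\xi_*z_1 .
\]
We rescale the levels accordingly, so that from now on $\tau_z:=\inf\{t>0:yH_t^{1-q}>\xi_*z\}$.

Let $\widehat Z^\eps$ be the process of Lemma \ref{lem:Z} for the constant Sharpe ratio $\eps$ and the Brownian motion $W_{T_2+\cdot}-W_{T_2}$. Define
\[
H^\circ_t:=\one_{\{t>T_2\}}\Big(\frac{\widehat Z^\eps_{t-T_2}}{yN_{T_2}}\Big)^{1/(1-q)},\qquad v^\circ(k):=\cJ_y(k\vee H^\circ)\quad(k>0).
\]
By \eqref{eq:bounds} and Lemma \ref{lem:int}, $H^\circ$ has finite cost.

\begin{lemma}\label{lem:tie}
The following statements hold.
\begin{itemize}
\item[(i)] For every $k>0$, $v^\circ(k)$ is the maximum of $\cJ_y$ over nondecreasing processes of finite cost that equal $k$ on $(0,T_2)$. The function $v^\circ$ is differentiable at $h$, and $(v^\circ)'(h)<0$.
\item[(ii)] Every plan satisfies $\cJ_y(H)\le v^\circ(h)$. If equality holds, then either $H_{0+}$ is a constant larger than $h$, or $H=h$ on $(0,T_2)$ a.s.
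\item[(iii)] The supremum of $\cJ_y(H)$ over plans with $H\ge h_1$ is also $v^\circ(h)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau_z^\circ\ge T_2$ be the adoption times of $H^\circ$. By the strong Markov property, every stopping time $\tau\ge T_2$ satisfies
\[
\E\Big[\int_{T_2}^{\tau}\delta e^{-\delta t}\psi(z\xi_t)\,dt\,\Big|\,\mathcal F_{T_2}\Big]\ge e^{-\delta T_2}w_\eps(z\xi_{T_2}),
\]
with equality for $\tau=\tau_z^\circ$. For an arbitrary stopping time $\tau$, let $\tau'$ equal $\tau$ on $\{\tau<T_1\}$ and $\infty$ otherwise. Splitting according to the regime in which $\tau$ falls, we obtain for every $z>0$
\begin{equation}\label{eq:compare}
G_{\tau,\infty}(\xi_*z)-G_{\tau^\circ_z,\infty}(\xi_*z)\le\Pi(\tau',z)+\E\big[e^{-\delta\tau}R_\eps(\xi_\tau,z)\one_{\{T_1\le\tau<T_2\}}\big].
\end{equation}
Equality holds if $\tau=\tau_z^\circ$ on $\{\tau\ge T_2\}$.

(i) The right side of \eqref{eq:compare} vanishes when $\tau\ge T_2$, so the first claim follows from \eqref{eq:levels}. Taking $\tau=0$ shows that $G_{0,\tau^\circ_z}(\xi_*z)=\Pi(0,z)$, which is continuous in $z$. Differentiating \eqref{eq:levels} with respect to the initial peak now gives $(v^\circ)'(h)=\delta^{-1}h^{q-1}\Pi(0,z_0)$. This is negative by (c).

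(ii) For $z\ge z_2$, both terms in \eqref{eq:Pi} are nonpositive. Put $c_0:=(\xi_*/y)^\beta/(\delta(1-q))$. By \eqref{eq:levels}, \eqref{eq:compare} and (a),
\begin{equation}\label{eq:first}
\cJ_y(H)-v^\circ(h)\le c_0\int_{z_0}^{z_2}z^{\beta-1}\Pi(\tau'_z,z)\,dz .
\end{equation}
Equality requires $\Prob(T_1\le\tau_z<T_2)=0$ for a.e.\ $z>z_0$.

We next show that nothing is gained by adopting the levels in $[z_0,z_1)$ at different times. For stopping times $\theta\le\tau$,
\[
\Pi(\theta,z)-\Pi(\tau,z)=\E\Big[\int_{\theta\wedge T_1}^{\tau\wedge T_1}\delta e^{-\delta t}\psi(z\xi_t)\,dt+\one_{\{\theta<\infty=\tau\}}e^{-\delta T_1}R_\eps(\xi_{T_1},z)\Big].
\]
By (b), this difference multiplied by $e^{az}$ is nondecreasing on $[z_0,z_1]$. Hence, for $z,u\in[z_0,z_1]$,
\[
e^{az}\Pi(\tau'_z,z)+e^{au}\Pi(\tau'_u,u)\le e^{az}\Pi(\tau'_u,z)+e^{au}\Pi(\tau'_z,u).
\]
Let $\mathfrak m$ be the probability measure on $[z_0,z_1]$ with density proportional to $z^{\beta-1}e^{-az}$. Integrating against $\mathfrak m\otimes\mathfrak m$ gives
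\[
\int_{z_0}^{z_1}z^{\beta-1}\Pi(\tau'_z,z)\,dz\le\int\bigg(\int_{z_0}^{z_1}z^{\beta-1}\Pi(\tau'_u,z)\,dz\bigg)\mathfrak m(du).
\]
For fixed $u$, consider the family that adopts all of $[z_0,z_1)$ at $\tau'_u$ and each $z\ge z_1$ at $\tau'_z\ge\tau'_u$. On $\{\tau'_u=\infty\}$ it contributes nothing. On $\{\tau'_u<\infty\}$, condition on $\mathcal F_{\tau'_u}$ and shift time by $\tau'_u$. The family then becomes a competitor in the definition of $\Delta(s_*-\tau'_u,\xi_{\tau'_u})$ for the shifted Brownian motion. Therefore
\begin{equation}\label{eq:second}
\int_{z_0}^{z_2}z^{\beta-1}\Pi(\tau'_z,z)\,dz\le\int\E\big[e^{-\delta\tau_u}\Delta(s_*-\tau_u,\xi_{\tau_u})\one_{\{\tau_u<T_1\}}\big]\,\mathfrak m(du)\le0,
\end{equation}
where the last step is Lemma \ref{lem:tangent}. This proves the inequality in (ii).

Suppose that equality holds. By Blumenthal's law, $H_{0+}$ is a constant. If it equals $h$, then $\tau_u>0$ a.s.\ for all $u>z_0$. Since $\Delta(s,\cdot)<0$ for $s<s_*$, equality in \eqref{eq:second} forces $\tau_u\ge T_1$ a.s.\ for a.e.\ $u\in(z_0,z_1)$. Equality in \eqref{eq:first} then forces $\tau_u\ge T_2$ a.s.\ for a.e.\ such $u$. Letting $u\downarrow z_0$ gives $H=h$ on $(0,T_2)$.

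(iii) Take a family $(\tau_z)$ that is nearly optimal for $\Delta(s_*,\xi_*)=0$. By (a), replacing $\tau_z$ with $\tau'_z$ does not lower its value. Set $\tau'_z=\infty$ for $z\ge z_2$. Let $H'\ge h_1$ be the bounded process with these adoption times, and put $H=H'\vee H^\circ$. Then \eqref{eq:compare} is an equality at every level, and so is \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonexist}]
Write $v:=v^\circ(h)$. By Lemma \ref{lem:tie}, $v$ is the maximum of $\cU-y\,\cC$ over all plans. It is attained by the plan with peak $h\vee H^\circ$ and consumption given by $c^\dag$, which we call the low plan. Define
\[
C_-:=\frac{\beta v}{y},\qquad C_+:=C_--\frac{h\,(v^\circ)'(h)}{(1-q)y}>C_-,\qquad x_\pm:=C_\pm+\lambda\,\cC(b^y).
\]
We shall use that multiplying a plan by $k>0$ multiplies $\cU$ by $k^q$ and $\cC$ by $k$.

\emph{Step 1: every maximizing plan costs $C_-$ or $C_+$.} Let $\cU-y\,\cC=v$. If $H_{0+}>h$, then $(kc,kH)$ is a plan for $k$ near $1$. So $k^q\cU-ky\,\cC$ has a local maximum at $k=1$. This gives $q\,\cU=y\,\cC$, and hence $\cC=C_-$.

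Otherwise $H=h$ on $(0,T_2)$, by Lemma \ref{lem:tie}(ii). By part (i) of that lemma, $k^q\cU-ky\,\cC\le v^\circ(kh)$ for all $k>0$, with equality at $k=1$. This gives $q\,\cU-y\,\cC=h(v^\circ)'(h)$, and hence $\cC=C_+$. In particular the low plan costs $C_+$.

\emph{Step 2: cheaper plans that nearly maximize.} By Lemma \ref{lem:tie}(iii), there are plans with $H^j\ge h_1$ and $\cU_j-y\,\cC_j=v-e_j$, where $0\le e_j\to0$. For $k\in[h/h_1,1)$ their multiples by $k$ are still plans. Therefore
\[
(k^q-k)\,y\,\cC_j\le(1-k^q)v+e_j .
\]
Letting $j\to\infty$ and then $k\uparrow1$ gives $\limsup_j\cC_j\le C_-$. Since $\cC_j\ge\nu h_1/\delta$, it follows that $x_->\nu h/\delta$.

\emph{Step 3: the value on $(x_-,x_+)$.} Let $x\in(x_-,x_+)$ and $C:=x-\lambda\,\cC(b^y)\in(C_-,C_+)$. For large $j$ there is $p\in(0,1)$ with $p\,\cC_j+(1-p)C_+=C$. For $t>0$ choose an event $E_t\in\mathcal F_t$ of probability $p$. Consider the plan that equals $(h,h)$ on $(0,t]$, and afterwards follows plan $j$ on $E_t$ and the low plan off $E_t$.

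For every integrable random variable $\Xi$ we have $\E[\Xi\mid\mathcal F_t]\to\E\,\Xi$ in $L^1$ as $t\downarrow0$, and so $\E[\Xi\one_{E_t}]\to p\,\E\,\Xi$. Thus the cost of the mixed plan tends to $C$, and its utility tends to $v-pe_j+yC$. We meet \eqref{eq:budget} by multiplying $b^y$ by a factor that tends to one. Letting $t\downarrow0$ and then $j\to\infty$, and using \eqref{eq:weak} for the reverse inequality, we obtain
\[
u(x,h)=v+\tilde v(y)+xy,\qquad x_-<x<x_+ .
\]

\emph{Step 4: non-existence.} An optimal control for such an $x$ must give equality in \eqref{eq:weak} and satisfy $\cJ_y(H)=v$. Its plan is then maximizing, its bequest is $b^y$, and its budget binds. By Step 1, $x\in\{x_-,x_+\}$. This is a contradiction.
\end{proof}

\end{document}
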